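\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{How long PINNs stay in the kernel regime:\\ A neural tangent kernel that is constant for stretched-exponential times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural tangent kernel (NTK) describes the training of a wide physics-informed neural network (PINN) for as long as it does not change. Wang, Yu and Perdikaris proved that it is asymptotically constant on a fixed time interval, assuming that the parameters stay bounded. Later guarantees need a width $N$ that is polynomial in the training time $T$, or in the inverse of the smallest kernel eigenvalue $\lambda_0$. In this work we show that, for regular solutions, polylogarithmic width is enough. We consider linear PDEs of any order and dimension, one hidden layer, an analytic activation and a bounded random initialization. We prove that the NTK changes on $[0,T]$ by at most $(1+R^2)\,\mathrm{polylog}(NT)/N$, where $R$ is the distance travelled by the limiting linear model. The error is relative, so it controls very small eigenvalues too. It is uniform in the collocation points, and needs neither a spectral gap nor an assumption on the trajectory. For $\tanh$ networks the kernel is then constant up to time $N^{c\log N}$ if the solution is band-limited, and up to time $\exp(N^\gamma)$ if it is a polynomial or a superposition of neurons. In the latter two cases, width $\mathrm{polylog}(1/\lambda_0)$ gives constancy for all time on a finite collocation set. A converse shows that the threshold $R^2\approx N$ is correct up to the logarithmic factor.
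\end{abstract}

\section{Introduction}

Physics-informed neural networks \cite{RPK} solve a differential equation by minimizing its residual. Much of what is understood about their training comes from the neural tangent kernel \cite{JGH}, which Wang, Yu and Perdikaris \cite{WYP} brought to this setting. Their main result \cite[Theorem 4.4]{WYP} concerns the one-dimensional Poisson equation and one hidden layer of width $N$. It states that
\begin{equation}\label{eq:WYP}
\lim_{N\to\infty}\ \sup_{t\le T}\|K(t)-K(0)\|=0
\end{equation}
for fixed $T$ and fixed collocation points, provided that the parameters and the time integrals of the residuals are bounded independently of $N$. They use it to argue that a mode with eigenvalue $\lambda$ is learned at time $1/\lambda$. For activations such as $\tanh$, however, the eigenvalues decay exponentially in a power of their index. The slow modes behind spectral bias thus involve times far longer, and eigenvalues far smaller, than \eqref{eq:WYP} can resolve.

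One line of later work obtains all-time results from a spectral gap $\lambda_0>0$, following \cite{Du}. It includes \cite{GGN,Xu} for shallow PINNs, and \cite{Gan} for deep ones under a continuity condition on the gradient. Lyu \cite{Lyu} treats general linear constraints with bounded symmetric initialization, and needs a width of order $\lambda_0^{-3}$. Lower bounds on $\lambda_0$ for rectified power units are given in \cite{JW}. For analytic activations, a negative power of $\lambda_0$ is exponentially large in a power of the number of collocation points (Lemma \ref{lem:decay}). A second line of work avoids the gap. The width is sent to infinity before the time in \cite{JSC,SSC}, it is polynomial in the inverse accuracy in \cite{NiM}, and it is at least of order $T$ in the regression analysis of \cite{NgM}. Polylogarithmic width is known for classification with a margin \cite{JT}. Under mean-field scaling, time-uniform bounds are known when the limiting loss decays faster than $t^{-2}$ \cite{GB}. We know of no earlier result that keeps the NTK of a PINN constant for superpolynomial times without a gap.

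Our contributions, for linear PDEs and one hidden layer, are the following.
\begin{itemize}
\item We bound the change of the NTK on $[0,T]$ by $(1+R^2)\,\mathrm{polylog}(NT)/N$, in a relative sense and uniformly in the collocation points. Here $R$ is an explicit function of the data. Boundedness of the neurons is a conclusion rather than a hypothesis.
\item We show that this regime has ended once $R^2$ exceeds a constant multiple of $N$.
\item We estimate $R$ from the PDE solution. This gives horizons $N^{c\log N}$ for band-limited solutions, and $\exp(N^\gamma)$ for polynomials and superpositions of neurons.
\item For the last two classes we obtain constancy for all time, and convergence to zero loss, at width $\mathrm{polylog}(1/\lambda_0)$. For separated points this is polynomial in their number.
\end{itemize}
Several ingredients are borrowed. Normalizing features by a regularized kernel is standard for frozen random features \cite{Bach,Avron}; see \cite{MY,CLP} for the accuracy and spectra of such features in PDE problems. The quantity $R(\infty)$ appears in \cite{Arora}. The cancellation that turns $N^{-1/2}$ into $N^{-1}$ is the one found in \cite{DG,HY}. What we add is that the normalized features have polylogarithmically bounded \emph{derivatives}, and that this controls a network in which all layers are trained.

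Sections \ref{sec:net} and \ref{sec:pinn} fix the setting, and Section \ref{sec:main} states the main theorem and its converse. Section \ref{sec:bias} derives the time horizons and Section \ref{sec:practice} the width requirements. Proofs are in the appendices.

\section{Wide Neural Networks}\label{sec:net}

We use one hidden layer in the NTK parameterization,
\[
u(x,\theta)=a_0+\frac1{\sqrt N}\sum_{k=1}^N a_k\,\sigma(w_k\cdot x+b_k),\qquad x\in\R^d .
\]
Put $D=d+1$, $z_k=(w_k,b_k)\in\R^D$, $\omega_k=(a_k,z_k)$ and $\theta=(a_0,\omega_1,\dots,\omega_N)$. We assume the following throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\sigma:\R\to\R$ extends holomorphically to a strip around the real axis, on which $|\sigma(\zeta)|\le C(1+|\zeta|)$.
\item The $\omega_k(0)$ are i.i.d., and $a_k(0)$ is symmetric and independent of $z_k(0)$. All initial parameters lie in $[-B,B]$, where $1\le B\le N$. The law $\mu$ of $z_k(0)$ is at least $\rho$ times the uniform probability measure on $Q=[-B,B]^D$, where $0<\rho\le1$.
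\end{enumerate}
Assumption (A1) covers $\tanh$, the sigmoid and the sine. Assumption (A2) covers uniform and truncated Gaussian initialization. Boundedness is also implicit in \cite[Theorem 4.4]{WYP}, whose hypothesis (i) requires $\|\theta(0)\|_\infty\le C$ independently of $N$. We return to Gaussian tails in Remark \ref{rem:gauss}.

\section{Physics-informed Neural Networks and their tangent kernel}\label{sec:pinn}

On a bounded domain $\Omega\subset\R^d$, consider
\[
\mathcal Pu=f\ \text{ in }\Omega,\qquad \mathcal Bu=g\ \text{ on }\partial\Omega,
\]
where $\mathcal P$ and $\mathcal B$ are linear differential operators of order at most $m$, with Borel coefficients bounded by $M\geq1$. Let $\nu_r$ and $\nu_b$ be measures of mass at most $M$ on $\Omega$ and $\partial\Omega$. They may be empirical measures of any number of collocation points, or continuous measures, and they may depend on $N$. Set
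\[
H=L^2(\nu_b)\oplus L^2(\nu_r),\qquad \cA u=(\mathcal Bu,\mathcal Pu),\qquad y=(g,f)\in H .
\]
A fixed number of further boundary or initial conditions only adds summands to $H$. With $F(\theta)=\cA u(\cdot,\theta)$ and $r=F-y$, all parameters are trained by
\[
\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L=\tfrac12|r|^2 .
\]
The flow exists for all time, because $\int_0^t|\dot\theta|^2\le\mathcal L(\theta(0))$.

We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|$ for the operator norm. Unless stated otherwise, constants $C,c,C_0,\dots$ are positive and depend only on $\sigma,\Omega,d,m,M$. In particular they do not depend on the collocation points.

Let $\varphi(z)=\cA[x\mapsto\sigma(w\cdot x+b)]$ and $\psi=\cA1$. As in \cite[Lemma 3.1]{WYP}, the chain rule gives $\dot r=-K(t)r$, where
\begin{equation}\label{eq:K}
K(t)=\psi\otimes\psi+\frac1N\sum_{k=1}^N\Big[\varphi(z_k)\otimes\varphi(z_k)+a_k^2\sum_{j=1}^D\partial_j\varphi(z_k)\otimes\partial_j\varphi(z_k)\Big].
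\end{equation}
For counting measures this is the NTK matrix of \cite{WYP}. The limiting kernel $K^*=\E K(0)$ is a positive semi-definite trace class operator on $H$, and $\|K^*\|\le CB^{2m+4}$.

\begin{definition}
The \emph{kernel displacement} of the data at time $T$ is
\[
R(T)=\big|(K^*)^{-1/2}(I-e^{-TK^*})\,y\big|,
\]
where the function $\lambda^{-1/2}(1-e^{-T\lambda})$ is given the value $0$ at $\lambda=0$.
\end{definition}

This is the distance travelled in parameter space by a linear model with kernel $K^*$ that starts from zero output. It is nondecreasing in $T$, and $R(T)^2\le T|y|^2$.

\section{Analyzing the training dynamics over long times}\label{sec:main}

Given $N\ge3$ and $T\ge1$, we put
\begin{equation}\label{eq:S}
L=\log(NT),\qquad \delta=e^{-L},\qquad S=K^*+\delta^2I,\qquad \|X\|_S=\|S^{-1/2}XS^{-1/2}\| .
\end{equation}
For symmetric $X$, the bound $\|X\|_S\le\eps$ means that $|\langle v,Xv\rangle|\le\eps(\langle v,K^*v\rangle+\delta^2|v|^2)$ for every $v\in H$. It implies $\|X\|\le\eps(\|K^*\|+1)$.

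\begin{theorem}\label{thm:main}
Let $N\ge3$, $T\ge1$ and $|y|\le N$. There is a constant $C_0$, depending only on $\sigma,\Omega,d,m,M$, such that if
\begin{equation}\label{eq:eps}
\eps:=C_0\,\rho^{-3}\,(BL)^{6d+46}\;\frac{1+R(T)^2}{N}\le1,
\end{equation}
then with probability at least $1-3/(NT)$ the following hold for all $t\in[0,T]$:
\begin{enumerate}[label=(\alph*)]
\item $\max_k|\omega_k(t)-\omega_k(0)|\le\sqrt\eps$ and $|\theta(t)-\theta(0)|\le\sqrt{\eps N}$;
\item $\|K(t)-K(0)\|_S\le\eps$;
\item $\|K(t)-K^*\|_S\le\sqrt\eps/L$;
\item $\sqrt t\,|r(t)-e^{-tK^*}r(0)|\le\eps\sqrt{N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For fixed $T$, $B$, $\rho$ and data, (b) gives \eqref{eq:WYP} at the rate $\mathrm{polylog}(N)/N$. The main point is that $T$ enters \eqref{eq:eps} only through $\log T$ and $R(T)$.

The reason is as follows. The force on a neuron is determined by the function $V(z)=\langle r,\varphi(z)\rangle$. The usual estimates bound $V$ and its derivatives by $|r|$. This is wasteful at late times, when $r$ lies in the slow modes and $V$ is much smaller than $|r|$. Up to an error $\delta|r|$, the function $V$ is a polynomial of degree $O(BL)$. Its derivatives are therefore bounded by its own mean square, and hence by $|S^{1/2}r|$, at a polylogarithmic cost. As long as the kernel is constant in the relative sense, $|S^{1/2}r|$ decays like $1/t$. The total motion then grows only logarithmically, which in turn keeps the kernel constant.

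The dependence on $R(T)$ cannot be removed.

\begin{theorem}\label{thm:converse}
There are constants $c_1,C$ with the following property. Let $N\ge3$, $T\ge1$, $|y|\le N$, and let $\theta(0)$ have entries in $[-B,B]$. If
\begin{equation}\label{eq:regime}
|\theta(T)-\theta(0)|\le\sqrt N\qquad\text{and}\qquad \sup_{t\le T}\|K(t)-K^*\|_S\le c_1/L,
\end{equation}
then $R(T)^2\le CB^2N$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

For fixed $B$ and $\rho$, the regime \eqref{eq:regime} thus holds with high probability when $1+R(T)^2\le cN/L^{6d+46}$, and fails when $R(T)^2>CN$. For example, if $y$ is a unit eigenvector of $K^*$ with eigenvalue $0<\lambda\le c/N$, it has failed by time $1/\lambda$. Going far beyond time $N$ therefore requires some information on the data.

\section{Spectral bias and the length of the kernel regime}\label{sec:bias}

Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. A standard finite-rank approximation gives their decay.

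\begin{lemma}\label{lem:decay}
We have $\lambda_j(K^*)\le C\exp(-cj^{1/(d+1)})$, with constants that also depend on $B$.
\end{lemma}

An additive error of size $N^{-O(1)}$ therefore resolves only $O(\log^{d+1}N)$ eigenvalues. In contrast, Theorem \ref{thm:main}(c) and the min-max principle give
\[
|\lambda_j(K(t))-\lambda_j(K^*)|\le\sqrt\eps\,\big(\lambda_j(K^*)+(NT)^{-2}\big)\qquad\text{for all $j$ and all $t\le T$}.
\]
Every eigenvalue that matters before time $T$ is preserved up to a small relative error. Restricting $v$ to one summand of $H$ gives the same statement for the boundary and residual blocks of the kernel.

We next estimate $R(T)$ from the solution $u$. For an entire function $u=\sum_\alpha u_\alpha x^\alpha$, let $|u|_\kappa=\sum_\alpha|u_\alpha|\kappa^{|\alpha|}$.

\begin{lemma}\label{lem:data}
With the notation \eqref{eq:S}, $R(T)\le\sqrt2\,|S^{-1/2}y|$. Moreover, for any $L\ge\max(1,\log B)$ and $S=K^*+e^{-2L}I$, the following hold.
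\begin{enumerate}[label=(\roman*)]
\item If $u(x)=\int_Q\sigma(w\cdot x+b)\,d\chi(w,b)$ for a finite signed measure $\chi$, then
\[
|S^{-1/2}\cA u|\le C\rho^{-1/2}(BL)^{d+7}\,|\chi|(Q).
\]
\item If $\sigma=\tanh$ and $u$ is entire, then for all $\kappa$ larger than a constant $\kappa_0$,
\[
|S^{-1/2}\cA u|\le C\rho^{-1/2}(BL)^{d+7}\,\kappa\,e^{CL/\kappa}\,|u|_\kappa .
\]
\end{enumerate}
\end{lemma}

We call a function as in (i) a \emph{superposition of neurons}. For $\sigma=\sin$ this class contains every trigonometric polynomial with frequencies in $[-B,B]^d$.

\begin{corollary}\label{cor:horizon}
Fix $B$ and $\rho$. In cases (2)--(5), fix $u$ and let $y=\cA u$. Then $\eps\to0$ as $N\to\infty$, uniformly in $\nu_r$ and $\nu_b$, for the following horizons.
\begin{enumerate}[label=(\arabic*)]
\item Arbitrary data with $|y|\le M$: $T=N/(\log N)^{6d+47}$.
\item $\sigma=\tanh$ and $u$ entire: $T=N^s$, for any fixed $s>0$.
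\item $\sigma=\tanh$ and $u$ entire of exponential type: $T=N^{c\log N}$, with $c$ depending also on $u$.
\item $\sigma=\tanh$ and $u$ a polynomial of degree $k$: $T=\exp(N^\gamma)$, for any $0<\gamma<1/(8d+62+2k)$.
\item $u$ a superposition of neurons: $T=\exp(N^\gamma)$, for any $0<\gamma<1/(8d+60)$.
\end{enumerate}
In cases (2)--(5), for large $N$ we also have $\mathcal L(\theta(t))\le N/t$ on $(0,T]$, with probability at least $1-3/(NT)$. In these cases $\eps=N^{-1+o(1)}$ on every polynomial horizon.
\end{corollary}

\begin{proof}
Lemmas \ref{lem:decay} and \ref{lem:data} and the corollary are proved in Appendix \ref{app:bias}.
\end{proof}

The Poisson and wave solutions used in \cite{WYP} are trigonometric polynomials, so they belong to case (3). For the one-dimensional Poisson problem with the continuous loss, $\|u(\cdot,\theta)-u\|_{H^2}^2\le C\mathcal L(\theta)$. In cases (4) and (5), gradient flow therefore reaches $H^2$ accuracy $\eta$ at width $\mathrm{polylog}(1/\eta)$.

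\section{Practical insights on width and initialization}\label{sec:practice}

With finitely many collocation points, it is enough to reach the time scale of the slowest mode.

\begin{theorem}\label{thm:alltime}
Suppose that $H$ is finite dimensional and $K^*\ne0$. Let $\lambda_0$ be the smallest positive eigenvalue of $K^*$, and $\Pi$ the orthogonal projection onto its range. If the hypotheses of Theorem \ref{thm:main} hold for $T=\max(1,1/\lambda_0)$, then with probability at least $1-3/(NT)$, conclusions (a)--(c) hold for all $t\ge0$, and
\[
|\Pi r(t)|\le e^{-\lambda_0t/4}\,|\Pi r(0)|,\qquad (I-\Pi)r(t)=-(I-\Pi)y .
\]
\end{theorem}

\begin{corollary}\label{cor:width}
Let $\sigma=\tanh$ and fix $B,\rho$. Take $n$ collocation points at mutual distances at least $\Delta\in(0,1]$, each with weight at least $1/(Mn)$ and carrying one scalar condition. Suppose that at each point some coefficient of the highest order present there has modulus at least $1/M$. Then $K^*$ is invertible and
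\[
(\Delta/2)^{Cn}\le\lambda_0\le C\exp(-cn^{1/(d+1)}).
\]
If $y=\cA u$ for a fixed superposition of neurons $u$, the conclusions of Theorem \ref{thm:alltime} hold as soon as $N\ge C\log^{8d+60}(2+1/\lambda_0)$, and hence as soon as
\[
N\ge C\,\big(n\log(2/\Delta)\big)^{8d+60}.
\]
For a polynomial $u$ of degree $k$, the exponent is $8d+62+2k$. Here the constants may depend on $B,\rho,u$.
\end{corollary}

\begin{proof}
Both statements are proved in Appendix \ref{app:alltime}.
\end{proof}

By comparison, a width condition $N\ge\lambda_0^{-s}$ with fixed $s>0$ forces $N\ge c\exp(cn^{1/(d+1)})$ in this setting.

\begin{remark}[Gaussian initialization]\label{rem:gauss}
Draw every parameter from $\mathcal N(0,1)$ conditioned on $[-B,B]$, with $B=(\log N)^{1/4}$. Then (A2) holds with $\rho=e^{-DB^2/2}$. The powers of $B$ and $1/\rho$ in \eqref{eq:eps} and Lemma \ref{lem:data} are $N^{o(1)}$, so cases (2)--(5) of Corollary \ref{cor:horizon} remain valid. Since $|\varphi|+|\nabla\varphi|\le C(1+|z|)^{m+1}$, the kernel $K^*$ converges in norm to the Gaussian limiting kernel of \cite[Theorem 4.3]{WYP}. So does $K(t)$, in probability and uniformly on those horizons.

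Without truncation, conclusion (c) can fail already at $t=0$. Take $\sigma=\sin$, $\mathcal Pu=u$, $\nu_r=dx/2$ on $(-1,1)$ and $\nu_b=0$. Let $v$ be the Legendre polynomial of degree $j=2\lceil50\log N\rceil$. Then $\langle v,\psi\rangle=0$, and Rodrigues' formula gives
\[
\langle v,\varphi(w,b)\rangle=\pm\tau_j\,w^j\sin b\;\E\cos(wX),\qquad \tau_j=1/(2j+1)!!,
\]
where $X$ has density proportional to $(1-x^2)^j$ on $(-1,1)$, so that $\E X^2=1/(2j+3)$. Integrating over $\sqrt j/2\le w\le\sqrt j$ gives $\langle v,K^*v\rangle\ge c\tau_j^2(15\log N)^j$. With probability tending to one, all parameters are at most $2\sqrt{\log N}$ in modulus, and then $\langle v,K(0)v\rangle\le Cj^3\tau_j^2(4\log N)^j$. Since $\tau_j\ge N^{-C\log\log N}$, we get $\|K(0)-K^*\|_S\ge1-o(1)$ whenever $T\ge N^{C\log\log N}$.
\end{remark}

\section{Discussion}

We have shown that the kernel regime of a shallow PINN is limited by the displacement that the data demand, while the training time and the smallest eigenvalue otherwise enter only through logarithms. For regular solutions, this justifies the mode-by-mode picture of spectral bias on the time scales where the slow modes are learned.

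The results have limits. They concern gradient flow, one hidden layer and bounded initialization. Linearity of the PDE is needed, since the NTK is in general not constant otherwise \cite{BBC}. The exponents are not optimized, so the statements are asymptotic rather than numerical recipes. For smooth activations that are not analytic we obtain only the weaker form in Remark \ref{rem:smooth}. We do not know whether \eqref{eq:WYP} holds with $T=\infty$ for the continuous loss. Nor do we know whether it holds on superpolynomial horizons for deep networks or for untruncated Gaussian weights.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The proof rests on four lemmas. The first uses classical facts about polynomials \cite{DL}, applied one variable at a time. Let $\mathcal E_\beta$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh\beta$, $\sinh\beta$. For a polynomial $q$ of degree at most $p\geq1$, with $\|q\|_\infty=\sup_{[-1,1]}|q|$, the inequalities of Nikolskii, Markov and Bernstein state that
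\begin{equation}\label{eq:classical}
\|q\|_\infty\le(p+1)\Big(\frac12\int_{-1}^1|q|^2\Big)^{1/2},\qquad
\|q'\|_\infty\le p^2\|q\|_\infty,\qquad
\sup_{\mathcal E_\beta}|q|\le e^{p\beta}\|q\|_\infty .
\end{equation}
Note that $\mathcal E_\beta$ contains the disc $|\zeta|\le\beta$, and that $\mathcal E_{\sqrt2/p}$ contains $[-1-p^{-2},1+p^{-2}]$. Also, if a function is holomorphic near $\mathcal E_\beta$ and bounded by $1$ on it, its $n$-th Chebyshev coefficient has modulus at most $2e^{-n\beta}$.

\begin{lemma}[Normalized features are smooth]\label{lem:white}
There are constants $C_1,C_2\ge1$ and $h_0\in(0,1)$ such that the following holds. Let $L\ge\max(1,\log B)$, $\delta=e^{-L}$, $S=K^*+\delta^2I$, and
\[
p=\lceil C_1BL\rceil,\qquad \Lambda=C_2\,\rho^{-1/2}p^{d+7},\qquad U=[-2B,2B]\times(1+p^{-2})Q .
\]
\begin{enumerate}[label=(\roman*)]
\item The map $\Phi(a,z)=aS^{-1/2}\varphi(z)$ and its partial derivatives up to order three have norm at most $\Lambda$ on $U$.
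\item For $v\in H$ and $h\le h_0$, the function $V=\langle v,\varphi\rangle$ extends holomorphically to the polydisc $\max_j|z_j|\le h$, and $|V|\le\Lambda e^{CLh}|S^{1/2}v|$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|v|=1$. The function $V$ is a finite sum of integrals of $w^\alpha\sigma^{(|\alpha|)}(w\cdot x+b)$, $|\alpha|\le m$, against measures in $x$ of total variation at most $C$. By (A1) and Cauchy's estimates, there is a constant $s\in(0,1]$ such that $V$ is holomorphic near $\{\max_j|\operatorname{Im}z_j|\le s\}$ and $|V(z)|\le C(1+|z|)^{m+1}$ on this set.

Put $\beta=s/(4B)$ and $h_0=s/4$. The ellipse $2B\mathcal E_\beta$ has semi-axes at most $4B$ and $s$. With $\mathsf T_n$ the Chebyshev polynomials and $|n|=\sum_jn_j$, it follows that
\[
V=\sum_{n\in\mathbb N_0^D}V_ne_n,\qquad e_n(z)=\prod_j\mathsf T_{n_j}\Big(\frac{z_j}{2B}\Big),\qquad |V_n|\le CB^{m+1}e^{-\beta|n|}.
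\]
By \eqref{eq:classical}, the derivatives of $e_n$ up to order three are bounded by $(1+|n|)^6$ on $2Q$, and $|e_n|\le e^{\beta|n|/2}$ on the polydisc of radius $h_0$. Let $q$ be the sum of the terms with $\max_jn_j\le p$. Since $B\le e^L$ and $L\ge1$, for $C_1$ large we have
\[
\sum_{\max_jn_j>p}CB^{m+1}(1+|n|)^6e^{-\beta|n|/2}\le CB^{m+D+7}e^{-\beta p/4}\le\delta .
\]
Consequently
\begin{equation}\label{eq:tail}
\max_{|\alpha|\le3}\ \sup_{2Q}|\partial^\alpha(V-q)|\le\delta,\qquad \sup_{\max_j|z_j|\le h_0}|V-q|\le\delta .
\end{equation}

By \eqref{eq:K}, $|S^{1/2}v|^2\ge\int V^2d\mu+\delta^2$. Nikolskii's inequality and (A2) give
\begin{equation}\label{eq:nik}
\sup_Q|q|\le(p+1)^D\big(\rho^{-1/2}\|V\|_{L^2(\mu)}+\delta\big)\le2(p+1)^D\rho^{-1/2}|S^{1/2}v| .
\end{equation}
Each derivative of $q$ costs a factor $p^2/B\ge1$ on $Q$, by Markov's inequality. Passing from $Q$ to $(1+p^{-2})Q$ costs a factor $e^{\sqrt2D}$, by Bernstein's. Together with \eqref{eq:tail}, this gives
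\[
|\langle v,\partial^\alpha\varphi(z)\rangle|\le C\rho^{-1/2}p^{D+6}B^{-3}\,|S^{1/2}v|,\qquad |\alpha|\le3,\quad z\in(1+p^{-2})Q .
\]
By homogeneity this holds for all $v\in H$. Replacing $v$ by $S^{-1/2}v$ yields $|\partial^\alpha S^{-1/2}\varphi|\le C\rho^{-1/2}p^{d+7}B^{-3}$, and (i) follows because $|a|\le2B$.

On the polydisc of radius $h$, Bernstein's inequality gives $|q|\le e^{Dph/B}\sup_Q|q|$. Since $p\le CBL$, part (ii) follows from \eqref{eq:tail} and \eqref{eq:nik}.
\end{proof}

In the rest of this appendix $L=\log(NT)$, which is admissible because $N\ge\max(3,B)$. We write
\[
R=R(T),\qquad E(t)=S^{-1/2}(K(t)-K^*)S^{-1/2},\qquad \xi(t)=S^{1/2}r(t).
\]
With indices running over all coordinates of $\omega=(a,z)$, define
\[
G=\sum_i\partial_i\Phi\otimes\partial_i\Phi\in H^{\otimes2},\qquad
Y=\sum_i\partial_iG\otimes\partial_i\Phi\in H^{\otimes3},\qquad
\bar Y(t)=\frac1N\sum_kY(\omega_k(t)).
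\]
The tensor powers carry their Hilbert norms, which on $H^{\otimes2}$ dominate the operator norm. By \eqref{eq:K} and Lemma \ref{lem:white},
\begin{equation}\label{eq:GY}
E(t)=\frac1N\sum_kG(\omega_k(t))-\E G(\omega_1(0)),\qquad |G|\le C\Lambda^2,\quad |Y|+|\nabla Y|\le C\Lambda^3\ \text{ on }U .
\end{equation}

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-3\delta$,
\begin{equation}\label{eq:event}
|S^{-1/2}F(0)|\le C\Lambda\sqrt L,\qquad \|E(0)\|\le C\Lambda^2\sqrt{L/N},\qquad |\bar Y(0)|\le C\Lambda^3\sqrt{L/N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_N$ be i.i.d.\ in a Hilbert space with $|X_k|\le1$, and let $Z=|\sum_k(X_k-\E X_k)|$. Then $\E Z\le\sqrt N$, and changing one $X_k$ changes $Z$ by at most $2$. By McDiarmid's inequality, $Z\le\sqrt N+\sqrt{2NL}$ with probability at least $1-e^{-L}$.

After rescaling, we apply this to $\Phi$, $G$ and $Y$ evaluated at $\omega_k(0)$. The map $\Phi$ is odd in $a$ and $G$ is even in $a$. In each product $\partial_iG\otimes\partial_i\Phi$, exactly one factor is therefore odd, so $Y$ is odd. By the symmetry in (A2), $\E\Phi=0$ and $\E Y=0$. The last two bounds follow. For the first, write
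\[
S^{-1/2}F(0)=N^{-1/2}\sum_k\Phi(\omega_k(0))+a_0(0)S^{-1/2}\psi .
\]
Here $|a_0(0)|\le B\le\Lambda$, and $|S^{-1/2}\psi|\le1$ because $\psi\otimes\psi\preceq S$.
\end{proof}

\begin{lemma}[A constant kernel gives a short path]\label{lem:path}
Let $t_0=1/(1+\|K^*\|)$, $A=1+R+|S^{-1/2}F(0)|$ and $\mathsf e(t)=r(t)-e^{-tK^*}r(0)$. There is a constant $c_0\in(0,1/4]$ such that, if $t_1\le T$ and $\eta:=\sup_{t\le t_1}\|E(t)\|\le c_0/L$, then for $t\le t_1$
\[
|\xi(t)|\le\frac{8A}{t+t_0},\qquad \int_0^t|\xi|\le CAL,\qquad |S^{-1/2}\mathsf e(t)|+\sqrt t\,|\mathsf e(t)|\le C\eta AL .
\]
This statement is deterministic and does not use \eqref{eq:eps}.
\end{lemma}

\begin{proof}
Since $B\le N$, we have $\log(1+T/t_0)\le CL$. For $0\le\lambda\le\|K^*\|$ and $t\le T$,
\[
(t+t_0)\lambda e^{-t\lambda}\le\min(1,2T\lambda)\le4(1-e^{-T\lambda}).
\]
As $2T\delta^2\le1$, the spectral theorem gives
\begin{equation}\label{eq:semi}
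\|S^{1/2}e^{-tK^*}\|^2\le\|Se^{-tK^*}\|\le\frac2{t+t_0},\qquad (t+t_0)\,|(K^*)^{1/2}e^{-tK^*}y|\le4R .
\end{equation}
Now use $r(0)=F(0)-y$, the inequality $|S^{1/2}v|\le|(K^*)^{1/2}v|+\delta|v|$, and $T\delta|y|\le1$. We obtain
\[
(t+t_0)\,|S^{1/2}e^{-tK^*}r(0)|\le2|S^{-1/2}F(0)|+4R+2\le4A .
\]
The residual solves $\dot r=-K^*r-S^{1/2}E\xi$, so
\begin{equation}\label{eq:duhamel}
\mathsf e(t)=-\int_0^tS^{1/2}e^{-(t-s)K^*}E(s)\xi(s)\,ds .
\end{equation}
Let $X=\sup_{t\le t_1}(t+t_0)|\xi(t)|$, which is finite. Apply $S^{1/2}$ to \eqref{eq:duhamel}, and use \eqref{eq:semi} together with
\[
\int_0^t\frac{ds}{(t-s+t_0)(s+t_0)}=\frac{2\log(1+t/t_0)}{t+2t_0}\le\frac{CL}{t+t_0}.
\]
This gives $X\le4A+C\eta LX$. Hence $X\le8A$ if $c_0$ is small, and integration gives $\int_0^t|\xi|\le CAL$. Finally, \eqref{eq:duhamel} gives $|S^{-1/2}\mathsf e(t)|\le\eta\int_0^t|\xi|$ and
\[
|\mathsf e(t)|\le C\eta A\int_0^t\frac{ds}{\sqrt{t-s}\,(s+t_0)}\le\frac{C\eta AL}{\sqrt t},
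\]
where the last integral is estimated separately on $[0,t/2]$ and $[t/2,t]$.
\end{proof}

\begin{lemma}[A short path gives a constant kernel]\label{lem:move}
Assume \eqref{eq:event}. If all $\omega_k$ stay in $U$ on $[0,t_1]$ and $\int_0^{t_1}|\xi|\le\ell$, then for $t\le t_1$
\[
\max_k|\omega_k(t)-\omega_k(0)|\le\frac{C\Lambda\ell}{\sqrt N},\qquad
\|E(t)-E(0)\|\le\frac{C(\Lambda^3\sqrt L\,\ell+\Lambda^4\ell^2)}N .
\]
\end{lemma}

\begin{proof}
The gradient flow reads $\dot\omega_{k,i}=-N^{-1/2}\langle\partial_i\Phi(\omega_k),\xi\rangle$, which gives the first bound. Since $U$ is convex, \eqref{eq:GY} and \eqref{eq:event} then give
\[
|\bar Y(t)|\le C(\Lambda^3\sqrt L+\Lambda^4\ell)/\sqrt N .
\]
Differentiating \eqref{eq:GY}, we find
\[
\dot E=-N^{-3/2}\sum_k\sum_i\partial_iG(\omega_k)\,\langle\partial_i\Phi(\omega_k),\xi\rangle .
\]
This is $-N^{-1/2}$ times the contraction of $\bar Y$ with $\xi$ in the last factor. Thus $\|\dot E\|\le N^{-1/2}|\bar Y|\,|\xi|$, and the second bound follows by integration.
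\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event \eqref{eq:event}. Put
\[
\eps_0=\Lambda^6L^4(1+R^2)/N .
\]
By the definition of $\Lambda$, $\eps_0\le C\eps/C_0$. None of the constants $C$ below depends on $C_0$. From \eqref{eq:event},
\[
A\le C\Lambda\sqrt L\,(1+R),\qquad \|E(0)\|\le C\sqrt{\eps_0}/L .
\]
For $C_0$ large, the inequalities
\begin{equation}\label{eq:boot}
\max_k|\omega_k(t)-\omega_k(0)|\le p^{-2},\qquad \|E(t)\|\le c_0/L
\end{equation}
are therefore strict at $t=0$. Let $[0,t_1]$ be the largest subinterval of $[0,T]$ starting at $0$ on which they hold. On this interval all $\omega_k$ lie in $U$, and Lemma \ref{lem:path} gives
\begin{equation}\label{eq:ell}
\int_0^{t_1}|\xi|\le\ell:=C\Lambda L^{3/2}(1+R).
\end{equation}
By Lemma \ref{lem:move} and $\Lambda\ge p^2$, for $t\le t_1$,
\begin{equation}\label{eq:improved}
\max_k|\omega_k(t)-\omega_k(0)|\le\frac{C\sqrt{\eps_0}}{p^2},\qquad
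\|E(t)-E(0)\|\le\frac{C\eps_0}L,\qquad
\|E(t)\|\le\frac{C\sqrt{\eps_0}}L .
\end{equation}
For $C_0$ large, this makes \eqref{eq:boot} strict at $t_1$. By continuity, $t_1=T$.

The bounds \eqref{eq:improved} give the first part of (a), and (b) and (c). Next, $|\dot\theta|^2=\langle r,K(t)r\rangle\le2|\xi|^2$, so $|\theta(t)-\theta(0)|\le\sqrt2\,\ell\le C\sqrt{\eps_0N}$. This completes (a). Finally, Lemma \ref{lem:path} with $\eta\le C\sqrt{\eps_0}/L$ and $A\le C\sqrt{\eps_0N}$ gives $\sqrt t\,|\mathsf e(t)|\le C\eps_0\sqrt N$, which is (d).
\end{proof}

\begin{remark}\label{rem:smooth}
For fixed $B$, this proof uses analyticity only through the first bound in \eqref{eq:tail}. If $\sigma$ is merely $C^\infty$, the $V_n$ are Fourier cosine coefficients of the smooth periodic function $V(2B\cos\vartheta_1,\dots,2B\cos\vartheta_D)$. They decay faster than any power of $|n|$, uniformly for $|v|=1$. That bound then holds with $p=\lceil C_s\delta^{-s}\rceil$, for any $s>0$. Hence, for fixed $B,\rho$ and any $s>0$, Theorem \ref{thm:main} holds for every smooth activation with $\eps=C_s(NT)^s(1+R(T)^2)/N$.
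\end{remark}

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

\begin{proof}
Take $c_1\le c_0$. For $t\in\{0,T\}$, the vector $\mathbf a=(a_0,\dots,a_N)$ has norm at most $CB\sqrt N$. By Cauchy--Schwarz and \eqref{eq:K},
\[
|\langle v,F(t)\rangle|\le|\mathbf a|\,\langle v,K(t)v\rangle^{1/2}\le\sqrt2\,|\mathbf a|\,|S^{1/2}v| .
\]
Thus $|S^{-1/2}F(t)|\le CB\sqrt N$ at both times, and $A\le R+CB\sqrt N$. By the definition of $\mathsf e$,
\[
(I-e^{-TK^*})y=F(T)-e^{-TK^*}F(0)-\mathsf e(T).
\]
Lemma \ref{lem:path} therefore gives
\[
|S^{-1/2}(I-e^{-TK^*})y|\le CB\sqrt N+Cc_1R .
\]
For $\lambda\ge\delta^2$ we have $\lambda^{-1/2}\le\sqrt2(\lambda+\delta^2)^{-1/2}$. For $\lambda<\delta^2$ we have $\lambda^{-1/2}(1-e^{-T\lambda})\le T\delta$. Hence
\[
R\le\sqrt2\,|S^{-1/2}(I-e^{-TK^*})y|+T\delta|y|\le CB\sqrt N+Cc_1R .
\]
Choosing $c_1$ so that $Cc_1\le1/2$ proves the claim.
\end{proof}

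\section{Proofs of Lemmas \ref{lem:decay} and \ref{lem:data} and Corollary \ref{cor:horizon}}\label{app:bias}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
The polynomial $q$ in the proof of Lemma \ref{lem:white} depends linearly and continuously on $v$. The conditions $q=0$ and $\langle v,\psi\rangle=0$ define a subspace of codimension at most $(p+1)^D+1$. For unit vectors in it, \eqref{eq:tail} gives $\langle v,K^*v\rangle\le(1+DB^2)e^{-2L}$. For large $j$, take $L=cj^{1/D}$ with $c$ so small that the codimension is less than $j$, and apply the min-max principle. The remaining $j$ are covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:data}]
The first claim follows from $\delta^2\le1/T$ and
\[
(1-e^{-T\lambda})^2/\lambda\le\min(T,1/\lambda)\le2/(\lambda+\delta^2).
\]
In case (i), $S^{-1/2}\cA u=\int_Q\Phi(1,z)\,d\chi(z)$, which has norm at most $\Lambda|\chi|(Q)$.

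For (ii), the expansion $\tanh x=\sum_{l\ge0}2x/(x^2+\pi^2(l+\frac12)^2)$ shows that, for odd $n$,
\[
\frac{|\tanh^{(n)}(0)|}{n!}=2\sum_{l\ge0}\big(\pi(l+\tfrac12)\big)^{-n-1}\ge(2/\pi)^n .
\]
Given $\alpha$, choose $j\in\{0,1\}$ so that $n=|\alpha|+j$ is odd. For $V=\langle v,\varphi\rangle$ we have
\[
\partial_w^\alpha\partial_b^jV(0)=\tanh^{(n)}(0)\,\langle v,\cA x^\alpha\rangle .
\]
Let $\kappa\ge\kappa_0:=\pi/(2h_0)$ and $h=\pi/(2\kappa)$. By Cauchy's estimate and Lemma \ref{lem:white}(ii), the left side has modulus at most $n!\,h^{-n}\Lambda e^{CLh}|S^{1/2}v|$. Therefore
\[
|S^{-1/2}\cA x^\alpha|\le\Lambda e^{CL/\kappa}\kappa^{|\alpha|+1}.
\]
The Taylor series of $u$ converges in $C^m(\overline\Omega)$, so we may sum over $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:horizon}]
Here constants may depend on $B,\rho,u$. In all cases $|y|\le C$ and $\eps\le CL^{6d+46}(1+R^2)/N$. Case (1) follows from $R^2\le T|y|^2$. In the other cases we use $R\le\sqrt2\bar R$, where $\bar R=|S^{-1/2}y|$, and Lemma \ref{lem:data}.

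In case (2), $\bar R\le C_\kappa L^{d+7}(NT)^{C/\kappa}$ for every fixed large $\kappa$, so $\bar R\le N^{o(1)}$.

In case (3), Cauchy's estimate on the polydisc of radius $2\kappa$ gives $|u|_\kappa\le Ce^{C\kappa}$. With $\kappa=\sqrt L$ we get $\bar R\le e^{C\sqrt L}$. This is at most $N^{1/4}$ for large $N$ if $c$ is small.

In case (4), $\kappa=L$ gives $\bar R\le CL^{d+8+k}$, so $\eps\le CL^{8d+62+2k}/N$.

In case (5), $\bar R\le CL^{d+7}$, so $\eps\le CL^{8d+60}/N$.

These bounds give $\eps\to0$ and $\bar R^2=o(N)$ on the stated horizons, and $\eps=N^{-1+o(1)}$ on polynomial ones. Finally, $\Lambda^2L\le C\eps N$. So \eqref{eq:event}, \eqref{eq:semi} and conclusion (d) give
\[
\sqrt t\,|r(t)|\le\sqrt2\,(\bar R+C\Lambda\sqrt L)+\eps\sqrt N=o(\sqrt N),
\]
which proves the bound on the loss.
\end{proof}

\section{Proofs of Theorem \ref{thm:alltime} and Corollary \ref{cor:width}}\label{app:alltime}

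\begin{proof}[Proof of Theorem \ref{thm:alltime}]
If $K^*v=0$, then $\langle v,\psi\rangle=0$ and $\langle v,\varphi\rangle$ vanishes on $Q$, hence everywhere by analyticity. Thus $F=\Pi F$ and $K(t)=\Pi K(t)\Pi$, which gives $(I-\Pi)r=-(I-\Pi)y$. Replacing $y$ by $\Pi y$ changes neither the flow nor $R$. We may therefore assume that $H$ is the range of $K^*$.

Since $\delta^2\le1/T\le\lambda_0$, we have $K^*\succeq S/2$. Work on the event \eqref{eq:event}, so that \eqref{eq:boot} holds on $[0,T]$. Let $t_1\ge T$ be any time such that \eqref{eq:boot} holds on $[0,t_1]$. On this interval $\|E\|\le1/4$, so $K(t)\succeq S/4$. Using $|\xi|\ge\sqrt{\lambda_0}\,|r|$, we find, while $r\ne0$,
\[
\frac{d}{dt}|r|\le-\frac{|\xi|^2}{4|r|}\le-\frac{\sqrt{\lambda_0}}4|\xi|\le-\frac{\lambda_0}4|r| .
\]
If $r$ vanishes, the flow is stationary. By Lemma \ref{lem:path},
\[
\int_T^{t_1}|\xi|\le\frac{4|r(T)|}{\sqrt{\lambda_0}}\le\frac{4|\xi(T)|}{\lambda_0}\le\frac{32A}{T\lambda_0}\le32A .
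\]
So \eqref{eq:ell} holds on $[0,t_1]$ with a larger constant, which does not depend on $t_1$. We take $C_0$ large enough for this constant as well. Lemma \ref{lem:move}, which does not require $t_1\le T$, then gives \eqref{eq:improved}, and \eqref{eq:boot} is strict at $t_1$. By continuity, \eqref{eq:boot} holds for all $t\ge0$. Conclusions (a)--(c) follow as before, and the differential inequality gives the exponential decay.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
At the point $x_i$, let $\gamma_i\partial^{\alpha_i}$ be a term of highest order with $|\gamma_i|\ge1/M$. Define
\[
u_i(x)=\frac{(x-x_i)^{\alpha_i}}{\alpha_i!\,\gamma_i}\prod_{j\ne i}\Big(\frac{|x-x_j|^2}{|x_i-x_j|^2}\Big)^{m+1}.
\]
This polynomial vanishes to order greater than $m$ at every $x_j$ with $j\ne i$. At $x_i$, its only nonzero derivative of order at most $|\alpha_i|$ is $\partial^{\alpha_i}u_i=1/\gamma_i$. So $\cA u_i$ is the indicator of $x_i$.

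Fix $\kappa\ge\kappa_0$ so large that the factor $e^{CL/\kappa}$ in Lemma \ref{lem:data}(ii) is at most $e^{L/4}$. The norm $|\cdot|_\kappa$ is submultiplicative, so $|u_i|_\kappa\le(2/\Delta)^{Cn}$. A unit vector $v\in H$ satisfies $|v(x_i)|\le\sqrt{Mn}$ and $v=\cA\sum_iv(x_i)u_i$. Since $L^{d+7}\le Ce^{L/4}$, Lemma \ref{lem:data}(ii) gives
\[
\big\langle v,(K^*+e^{-2L}I)^{-1}v\big\rangle\le(2/\Delta)^{C'n}\,e^{L}\qquad\text{for all }L\ge\max(1,\log B).
\]
Choose $e^L=2(2/\Delta)^{C'n}$, enlarging $C'$ if needed to make this $L$ admissible. The right side becomes $e^{2L}/2$. Hence $K^*+e^{-2L}I\succeq2e^{-2L}I$, so $K^*$ is invertible and $\lambda_0\ge e^{-2L}\ge(\Delta/2)^{Cn}$. The upper bound is Lemma \ref{lem:decay} with $j=n$.

Now take $T=\max(1,1/\lambda_0)$, so that $\log(NT)\le\log N+\log(2+1/\lambda_0)$. By the estimates for cases (4) and (5) in the proof of Corollary \ref{cor:horizon}, the stated widths give $\eps\le1$ and $|y|\le N$ when $C$ is large. Theorem \ref{thm:alltime} then applies.
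\end{proof}

\end{document}
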